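\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{df}{Definition}[section]
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\p}{\varphi}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE\bf When Is the Copula Enough to Estimate\\[.2cm] a Manneville-Pomeau Process?}\\[.6cm]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this work we study the estimation of the parameter $s$ of a Manneville-Pomeau process from $n$ observations made through an unknown increasing function. We assume that $s$ lies in a compact subinterval of $(0,1)$ and that the derivative of the function is bounded above and below and H\"older of known order $\beta\in(0,1]$. The ranks, whose law depends only on the copula, estimate $s$ at the rate $n^{-1/2}$. We show that the minimax rate from the full sample is, up to logarithmic factors, $n^{-\rho}$ with
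\[\rho=\max\Big\{\frac12,\ \frac{2\beta(1+\beta)}{1+2\beta},\ \frac{3\beta}2,\ \beta(1+s)\Big\}.\]
As an application we find the smoothness at which the copula stops being enough, namely $\beta_*=\min\{(\sqrt5-1)/4,\,1/(2+2s)\}$. Below $\beta_*$, a rank test is asymptotically minimax between two parameters at distance of order $n^{-1/2}$. Above $\beta_*$, every rank estimator loses a power of $n$.
\end{abstract}

\section{Introduction}

A Manneville-Pomeau process is obtained by applying a function $\p$ to a stationary orbit of the map $x\mapsto x+x^{1+s}\ (\mathrm{mod}\ 1)$. Lopes and Pumi (2011) computed its copulas, which are the same for all increasing $\p$, and proposed an estimator of $s$ for the case where $\p$ is the identity. When $\p$ is known, however, two consecutive observations already determine $s$. The invariance of the copula matters when $\p$ is unknown, since it makes the law of the ranks free of $\p$. In this work we ask whether anything is lost, in that situation, by keeping only the ranks.

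For Gaussian copulas with unknown marginals, ranks are asymptotically efficient (see Hoff et al. (2014) and Segers et al. (2014)), and for regular copula-based Markov chains the optimal rate is $n^{-1/2}$ (see Chen et al. (2009)). These results require a copula density, and Manneville-Pomeau copulas are singular. On the dynamical side, Olbermann et al. (2007) compare by simulation several long memory estimators of $s$ based on binary observations. Arroyo et al. (2008) estimate parameters of unimodal maps from order patterns, and Denker et al. (2024) obtain the rate $n^{-1/2}$ from symbolic data for Gibbs measures with H\"older potentials. We know of no previous minimax result for the present model.

We find the minimax rate, up to logarithmic factors, when $\p$ has a positive $\beta$-H\"older derivative, $0<\beta\le1$. The answer comes from the conjugacy between the maps with parameters $s$ and $t$. Roughly, its slope fluctuates by $|t-s|$ at every scale, whereas the slope of $\p$ fluctuates by at most $\delta^\beta$ at scale $\delta$. So the two parameters can be told apart if the sample resolves a scale with $\delta^\beta<|t-s|$. Small scales are resolved in three ways: by averaging over many close pairs of observations, by three observations that fall close together by chance, or by three long visits to the neutral fixed point. Each gives one term in the exponent, and the ranks give the fourth. Our lower bound shows that no procedure improves on the best of the four by more than a logarithmic factor. The ranks turn out to be optimal for $\beta<\min\{(\sqrt5-1)/4,1/(2+2s)\}$ and suboptimal above this value.

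The roughness of conjugacies is a classical theme (see Shub and Sullivan (1985), O'Hare (2023) for a version with finitely many periodic orbits, and Jordan et al. (2016) for Manneville-Pomeau maps). Averaging over close pairs is borrowed from variance estimation in random design regression (see Shen et al. (2020)), where Dobriban et al. (2026) also correct a close pair by means of more distant neighbors. The lower bound follows Le Cam's method of two priors (see Tsybakov (2009)). Its main difficulty is that a passage near the neutral point repeats one measurement many times, and the priors must keep these repetitions from adding information.

The remaining sections are arranged as follows. Section 2 fixes the model and recalls the induced map. Section 3 describes how that map depends on the parameter. In Section 4 we construct the estimators and in Section 5 we prove the lower bound. Section 6 applies both results to the question in the title, and Section 7 concludes.

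\section{Some Background}

Let $I:=[0,1]$ and $\N:=\{0,1,\cdots\}$, and let $\lambda$ be the Lebesgue measure. For $s\in(0,1)$, let $a$ solve $a+a^{1+s}=1$. The \emph{Manneville-Pomeau} (MP) \emph{transformation} is $T_s(x)=x+x^{1+s}$ on $[0,a]$ and $T_s(x)=x+x^{1+s}-1$ on $(a,1]$. It has a unique absolutely continuous invariant probability $\mu_s$ (see Pianigiani (1980) and Thaler (1980)).

Throughout, we fix a nondegenerate compact interval $K\subset(0,1)$ and numbers $\beta\in(0,1]$ and $R>1$.

\begin{df}
Let $\Phi_\beta$ be the class of differentiable $\p:I\to\R$ such that
\[R^{-1}\le\p'(x)\le R\quad\mbox{and}\quad|\p'(x)-\p'(y)|\le R|x-y|^\beta,\quad\mbox{for all }x,y\in I.\]
For $s\in K$ and $\p\in\Phi_\beta$, we denote by $\P_{s,\p}$ the law of the MP \emph{process} $X_i=\p\big(T_s^i(U_0)\big)$, where $U_0$ has law $\mu_s$. The sample is $X_0,\cdots,X_{n-1}$.
\end{df}

Our results are stated in terms of
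\begin{equation}\label{exps}
q:=\min\{1+2\beta,2\},\qquad\gamma(s):=1+\max\{1/q,s\},\qquad\rho(s):=\max\{1/2,\beta\gamma(s)\}.
\end{equation}
We write $L:=\log n$ and $\ell:=\lceil L^2\rceil$, and $n$ is always taken large. Positive constants $c$, $C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $K$, $\beta$ and $R$. An event holds \emph{with high probability} if its probability tends to one, uniformly in the $s$ and $\p$ under consideration.

Let $\T_0$ and $\T_1$ be the inverses of the left and right branches of $T_s$, and let $g_k^s:=\T_0^k\circ\T_1$, for $k\in\N$. Since $a>1/2$, we have $0<(g_k^s)'\le2/3$. For a word $w=w_1\cdots w_p$ with letters in $\N$, possibly empty, put
\[g_w^s:=g^s_{w_1}\circ\cdots\circ g^s_{w_p},\qquad I_w^s:=g_w^s\big((0,1]\big),\qquad\lambda_w(s):=\lambda(I_w^s),\qquad p_s(k|w):=\frac{\lambda_{wk}(s)}{\lambda_w(s)}.\]
The intervals $I_0^s,I_1^s,\cdots$ partition $(0,1]$ from right to left. The \emph{induced map} $F_s$ equals $T_s^{k+1}=(g_k^s)^{-1}$ on $I_k^s$.

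\begin{df}
The \emph{digits} of $x\in(0,1]$ are the indices of the intervals $I_k^s$ visited by $x,F_s(x),\cdots$. We write $z_i:=F_s^i(U_0)$ and denote the digits of $U_0$ by $k_0,k_1,\cdots$.
\end{df}

Every sequence of digits belongs to exactly one point, because the closure of $I^s_{wk}$ lies in $I_w^s$. Matching points with equal digits therefore defines an increasing homeomorphism $H_{t,s}$ of $I$ that maps each $I_w^t$ onto $I_w^s$.

Almost surely, $X_{i+1}<X_i$ if, and only if, $T_s^i(U_0)>a$. So the sample shows $k_0$ rises and a fall, then $k_1$ rises and a fall, and so on. If $N$ is the number of falls, the digits $k_0,\cdots,k_{N-1}$ can be read from the \emph{signs} of the $n-1$ increments, hence from the ranks.

We shall use the following case of Theorem 2.1 and Proposition 2.5 in Korepanov et al. (2019).

\begin{thm}\label{kkm}
Let a map of $I$ have countably many full branches, with increasing inverses $g_k$ such that $g_k'\le2/3$ and $|(\log g_k')'|\le B$. Let $\mathcal Lf:=\sum_kg_k'\,(f\circ g_k)$. Then there is an invariant probability density $f_*$ with $\|\log f_*\|_{\mathrm{Lip}}\le C_B$, and $\|\mathcal L^pf-f_*\|_\infty\le C_B\theta^p\|f\|_{\mathrm{Lip}}$ for every Lipschitz probability density $f$. Here $\|\cdot\|_{\mathrm{Lip}}$ is the supremum norm plus the Lipschitz constant, and $C_B$ and $\theta<1$ depend only on $B$.
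\end{thm}

\section{MP Transformations: Dependence on the Parameter}

In this section we collect the estimates on which both bounds rest. We begin with a single branch of the induced map.

\begin{lema}\label{branch}
One can write
\[g_k^s(z)=(k+1)^{-1/s}e^{A_k(s,z)}\quad\mbox{and}\quad(g_k^s)'(z)=(k+1)^{-1-1/s}e^{B_k(s,z)},\]
where $A_k$, $B_k$ and their partial derivatives up to order two are bounded on $K\times I$, uniformly in $k$.
\end{lema}

\begin{proof}
Each $g_k^s(z)$ is positive and real analytic near $K\times I$, with positive derivative in $z$. In the usual coordinate at a neutral point, $y_k:=g_k^s(z)^{-s}$, we have $y_k=y_{k+1}(1+1/y_{k+1})^{-s}$. Inverting $u\mapsto u(1+u)^s$ near $u=0$ gives $y_{k+1}=P_s(y_k)$ whenever $y_k\ge r$, for some large $r$. Here $P_s(y)$ is holomorphic for complex $|s|\le2$, $|y|\ge r$, and
\[P_s(y)=y+s+O(|y|^{-1}),\qquad P_s'(y)=1+O(|y|^{-2}).\]
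Let $c:=\frac12\min K$, and enlarge $r$ so that both remainders are at most $c/2$ in modulus.

Since $g_k^s\downarrow0$ uniformly, there is $k'$ with $y_{k'}>r$ on $K\times I$. Choose a convex complex neighborhood $\Omega$ of $K\times I$ on which $\mathrm{Re}\,s>c$, $|s|<2$, $\mathrm{Re}\,y_{k'}>r$, and on which $\log g_k^s$ and $\log(g_k^s)'$ are holomorphic and bounded for $k\le k'$. By induction, on $\Omega$,
\[r+c(k-k')/2\le\mathrm{Re}\,y_k\le|y_k|\le C(k+1),\quad\mbox{for }k\ge k'.\]
Hence $\log\big(y_k/(k+1)\big)$ and $\log(-\partial_zy_k)=\log(-\partial_zy_{k'})+\sum_{k'\le i<k}\log P_s'(y_i)$ are uniformly bounded on $\Omega$. As $g_k^s=y_k^{-1/s}$, so are $A_k$ and $B_k$. Cauchy's inequalities bound the derivatives.
\end{proof}

\begin{lema}\label{words}
The following hold uniformly in $s,t\in K$ and in the words involved.
\begin{itemize}
\item[(i)] $(g_w^s)'(z)=\lambda_w(s)e^{E_w(s,z)}$, and $\partial_sg_w^s$, $E_w$, $\partial_sE_w$ and $\partial_zE_w$ are bounded.
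\item[(ii)] $p_s(k|w)\asymp(k+1)^{-1-1/s}$ and $\big|\partial_s\log p_s(k|w)-s^{-2}\log(k+1)\big|\le C_0$, for a constant $C_0$.
\item[(iii)] If $u$ begins with $0$ and $u'$ begins with a digit $\ge2$, then
\[\log\frac{g^s_{wu}(1)-g^s_{wu'}(1)}{\lambda_w(s)}\]
and its derivative in $s$ are at most $C_0$ in absolute value.
\item[(iv)] If $|t-s|L^2\le1$, then $H=H_{t,s}$ satisfies, for all $x,y\in I$,
\begin{equation}\label{conj}
|H(y)-H(x)-(y-x)|\le C|t-s|L^2|y-x|+Cn^{-10}.
\end{equation}
\end{itemize}
\end{lema}

\begin{proof}
The chain rule gives $|\partial_sg^s_{kw}|\le C+\frac23|\partial_sg_w^s|$, so $\partial_sg_w^s$ is bounded. If $v$ has $p$ letters, $(g_v^s)'$ is a product of $p$ factors, each at most $2/3$ and with bounded derivative in $s$. Thus $|\partial_s(g_v^s)'|\le Cp(2/3)^p$. Now
\[\partial_z\log(g_w^s)'(z)=\sum(\partial_zB_k)\big(s,g_v^s(z)\big)\,(g_v^s)'(z),\]
the sum being over the suffixes $kv$ of $w$. So this function and its derivative in $s$ are bounded. Since $e^{-E_w(s,z)}=\int_0^1(g_w^s)'(x)/(g_w^s)'(z)\,dx$, (i) follows.

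Item (ii) follows from (i), Lemma \ref{branch} and
\[p_s(k|w)=\int_0^1e^{E_w(s,g_k^s(z))}(g_k^s)'(z)\,dz.\]
The ratio in (iii) is the integral of $e^{E_w}$ over $[g^s_{u'}(1),g_u^s(1)]$, an interval containing $I_1^s$. So (iii) also follows from (i).

For (iv), partition $(0,1]$ by the words with $\lceil25L\rceil$ letters. All these intervals are shorter than $n^{-10}$. By (ii), those having a digit above $n^{11}$ have total length at most $CLn^{-11}$, under either parameter. The others satisfy $|\log(\lambda_w(s)/\lambda_w(t))|\le C|t-s|L^2$. Sum over the intervals contained in $[x,y]$, and note that at most two more meet $[x,y]$.
\end{proof}

By Lemma \ref{branch}, Theorem \ref{kkm} applies to $F_s$ uniformly in $s\in K$. Denote the invariant density by $f_s$ and the corresponding measure by $\nu_s$. Being a uniform limit of $\mathcal L^p1$, the function $f_s(z)$ is continuous in $(s,z)$.

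\begin{lema}\label{dens}
Let $h_s$ be the density of $\mu_s$. For each $k$, $h_s\big(g_k^s(z)\big)$ is continuous in $(s,z)$ and of order $k+1$. Consequently, $\mu_s(A)\le C\lambda(A)^c$ for all Borel sets $A$ and all $s\in K$.
\end{lema}

\begin{proof}
The measure $\sum_l\sum_{i=0}^l(T_s^i)_*(\nu_s|_{I_l^s})$ is finite, absolutely continuous and $T_s$-invariant, so it is a multiple of $\mu_s$. Its mass $\sum_l(l+1)\nu_s(I_l^s)$ is continuous in $s$, and its density at $g_k^s(z)$ is
\[\sum_{l\ge k}f_s\big(g_l^s(z)\big)\frac{(g_l^s)'(z)}{(g_k^s)'(z)}.\]
Lemma \ref{branch} gives the first claim. Hence $h_s(x)\asymp x^{-s}$, as in Thaler (1980), and the second claim follows.
\end{proof}

\begin{rmk}\label{unif}
By Lemma \ref{dens}, to show that an event has high probability we may take $U_0$ uniform on $I$. In that case, given $k_0\cdots k_{i-1}=w$, the point $z_i$ has the bounded density $e^{E_w}$ and $k_i$ has law $p_s(\cdot|w)$. In particular $\E k_i\le C$, and Markov's inequality gives
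\begin{equation}\label{falls}
\P(N<m)\le Cm/n.
\end{equation}
\end{rmk}

\begin{rmk}
Lopes and Pumi (2011) state that $h_s$ is bounded and that the MP copulas have piecewise linear support. Lemma \ref{dens} is incompatible with both statements, since linear support would make the law of $k_0$ geometric. Their formula for the lag $h$ copula with increasing $\p$ does not depend on either, and we use neither.
\end{rmk}

\section{Estimation of the Parameter}

In this section we build three estimators and then combine them. In view of Remark \ref{unif}, $U_0$ is uniform in all proofs. Each estimator minimizes $|\Psi(t)|$ over $t\in K$ for some function $\Psi$ computed from the sample. If $\Psi'>0$ on $K$, the error is then at most
\begin{equation}\label{zest}
2|\Psi(s)|\big/\min_K\Psi'.
\end{equation}
We fix an integer $k_*$ with $\log(k_*+1)\ge4C_0+2$.

\subsection*{Using the ranks}

For $m\le N$, let $\tilde s_m$ be the estimator associated to
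\[\Psi(t)=\sum_{i<m}\big[p_t(k_*|k_0\cdots k_{i-1})-\mathbf 1\{k_i=k_*\}\big].\]

\begin{prop}\label{rank}
The variables $\sqrt n(\tilde s_N-s)$ are bounded in probability, uniformly in $s\in K$ and in all strictly increasing $\p$. For $m=\lfloor n/L\rfloor$, with high probability $m\le N$ and $|\tilde s_m-s|\le Ln^{-1/2}$.
\end{prop}

\begin{proof}
By Lemma \ref{words}(ii), $\Psi'\ge cm$. As a function of $m$, $\Psi(s)$ is a martingale with increments bounded by one. By Doob's inequality, its maximum modulus up to time $m$ exceeds $u\sqrt m$ with probability at most $u^{-2}$. Now use \eqref{falls} and \eqref{zest}.
\end{proof}

\subsection*{Using a close triple}

We say that an observation $X$ has \emph{label} $\omega$ if the first $\ell$ digits of the underlying orbit point can be read from the signs and form the word $\omega$. The function $Y_\omega(t):=g_\omega^t(1)$ is then known, and
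\begin{equation}\label{label}
X=\p\big(Y_\omega(s)\big)+O(n^{-20}).
\end{equation}

Let $m:=\lfloor n/L\rfloor$ and $M:=\lfloor n/L^3\rfloor$. By \eqref{falls}, with high probability the values $\p(z_{m+2\ell i})$, $i=1,\cdots,3M$, are in the sample and have labels $\omega_i$. Consecutive labels are separated by $\ell$ unused digits. By Remark \ref{unif} and Theorem \ref{kkm}, at a cost of $CM\theta^\ell=o(1)$ in total variation, we may assume that the $\omega_i$ are independent of each other and of $k_0,\cdots,k_{m-1}$, with $\P(\omega_i=\omega)=\nu_s(I^s_\omega)$. We split them into three \emph{groups} of size $M$.

We also need many intervals of comparable lengths.

\begin{lema}\label{part}
For $t\in K$ and $\delta\in(0,1/2)$, there is a set $\W(t,\delta)$ of words with at most $C\log(1/\delta)$ letters such that the intervals $I_w^t$ are disjoint, have lengths in $[c\delta,\delta]$, and have total length at least $1/2$.
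\end{lema}

\begin{proof}
The words $w=vk$ with $\lambda_w\le\delta<\lambda_v$ define a partition of $(0,1]$ and have at most $C\log(1/\delta)$ letters. Discard those with $\lambda_w<c\delta$. By Lemma \ref{words}(ii), the probabilities $p_t(k|v)$ that are smaller than $y\le1$ add up to at most $Cy^{1/2}$. So the discarded length is at most
\[C\sum_{v:\lambda_v>\delta}\lambda_v\Big(\frac{c\delta}{\lambda_v}\Big)^{1/2}=Cc^{1/2}\int_0^1\sum_{v:\,x\in I_v^t,\ \lambda_v>\delta}\Big(\frac\delta{\lambda_v}\Big)^{1/2}dx.\]
The last sum is bounded, since $p_t(k|v)$ stays away from one and nested lengths thus decrease geometrically. Take $c$ small.
\end{proof}

Call three labelled observations $X>X'>X''$ a \emph{triple} if their labels $\omega,\omega',\omega''$ begin with $w0$, $wk_*0$ and $wk_*2$, for some word $w$, and if $X-X''\ge n^{-3}$. Choose the triple for which $\Delta:=X-X''$ is smallest, with $\Delta:=\infty$ if there is none. Let $\hat s_{\rm tr}$ be associated to
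\[\Psi(t)=\log\frac{Y_{\omega'}(t)-Y_{\omega''}(t)}{Y_\omega(t)-Y_{\omega''}(t)}-\log\frac{X'-X''}{X-X''}.\]

\begin{prop}\label{triple}
We have $|\hat s_{\rm tr}-s|\le C\Delta^\beta$. With high probability, $\Delta\le CL^8n^{-\max\{3/2,\,1+s\}}$.
\end{prop}

\begin{proof}
Apply Lemma \ref{words}(iii) with the prefixes $w$ and $wk_*$, and then Lemma \ref{words}(ii). This gives $\Psi'\ge\log(k_*+1)-3C_0\ge1$, and shows that at $t=s$ all four differences in $\Psi$ are of order $\Delta$. By \eqref{label} and the mean value theorem, $|\Psi(s)|\le C\Delta^\beta$. The first claim follows from \eqref{zest}.

Let $\delta:=L^5n^{-3/2}$. Count the choices of one label from each group that begin with $w0$, $wk_*0$ and $wk_*2$, respectively, for some $w\in\W(s,\delta)$. The mean of this count is of order $M^3\delta^2\asymp L$. Its variance is at most $C(M^3\delta^2+M^4\delta^3+M^5\delta^4)\le CL$. So the count is positive with high probability, and then $\Delta\le C\delta$.

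Next let $k:=\lfloor(n/L^4)^s\rfloor$, and let $u$ be one of the words $0$, $k_*0$, $k_*2$. A label begins with a digit $k'\ge k$ followed by $u$ with probability at least $cL^4/n$. With high probability this happens for some label, for each of the three words. After $k'-k$ further steps the orbit is in $I^s_{ku}$, and that observation is also labelled. We obtain a triple with $w=k$, so that $\Delta\le Ck^{-1-1/s}\le CL^8n^{-1-s}$.
\end{proof}

\subsection*{Using many close pairs}

Pairs of observations occur at scales far below $n^{-3/2}$. A single pair is of little use, because the local slope of $\p$ is known only up to an error of about $n^{-\beta}$. We cancel this error on average by contrasting two kinds of pairs.

\begin{prop}\label{pair}
If $\beta<1/2$, there is an estimator $\hat s_{\rm pr}$ such that $|\hat s_{\rm pr}-s|\le CL^7n^{-\beta(1+1/q)}$ with high probability.
\end{prop}

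\begin{proof}
Let $\delta:=n^{-1-1/q}$, $\tilde s:=\tilde s_m$ and $\W:=\W(\tilde s,\delta)$. Write $Y_i:=Y_{\omega_i}$ and let $W_i$ be the corresponding observation. Every difference whose logarithm is taken below exceeds $n^{-3}$. The remainder in \eqref{label} thus changes $\Psi$ by $O(n^{-10})$, and we may argue as if $W_i=\p(Y_i(s))$.

Condition on $k_0,\cdots,k_{m-1}$, assuming $|\tilde s-s|\le Ln^{-1/2}$. By \eqref{conj}, lengths above $n^{-3}$ change by a factor $1+O(L^3n^{-1/2})$ when $\tilde s$ is replaced by $s$. Let $D:=L^5/n$. Since $MD\asymp L^2$, with high probability every subinterval of $I$ of length $D$ contains a point $Y_i(\tilde s)$ of the first group. For each $w\in\W$, take a subinterval of length $3D$ containing $I_w^{\tilde s}$, choose such points $Y_j(\tilde s)>Y_{j'}(\tilde s)$ in its outer thirds, and set
\[\pi_w:=\log\lambda_w(\tilde s)+\log\frac{W_j-W_{j'}}{Y_j(\tilde s)-Y_{j'}(\tilde s)},\qquad e_w:=\pi_w-\log\lambda\big(\p(I_w^s)\big).\]
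The mean value theorem gives
\begin{equation}\label{pilot}
|e_w|\le C\big(D^\beta+L^3n^{-1/2}\big)\le CL^3n^{-\beta}.
\end{equation}
From now on we condition on the first group as well.

Let $i$ be in the second group and $i'$ in the third. For $w\in\W$ and $k\in\{0,k_*\}$, say that $(i,i')$ has \emph{type} $(w,k)$ if $\omega_i$ begins with $wk0$ and $\omega_{i'}$ begins with $wk2$. Give such a pair the weight
\[\sigma:=\pm\frac{\lambda_w(\tilde s)^2}{\lambda_{wk0}(\tilde s)\,\lambda_{wk2}(\tilde s)},\]
with the plus sign for $k=k_*$ and the minus sign for $k=0$. These weights are bounded. Let $\hat s_{\rm pr}$ be associated to
\[\Psi(t)=\sum\sigma\Big[\log\frac{Y_i(t)-Y_{i'}(t)}{\lambda_w(t)}+\pi_w-\log(W_i-W_{i'})\Big],\]
where the sum is over all pairs that have a type. At $t=s$ the bracket is $e_w+O(\delta^\beta)$, because $\log\p'$ varies by $O(\delta^\beta)$ on $I_w^s$.

Since $\log f_s$ is Lipschitz, Lemma \ref{words}(ii) shows that, for both values of $k$,
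\begin{equation}\label{balance}
|\sigma|\,\P\big((i,i')\mbox{ has type }(w,k)\big)=\nu_s(I_w^s)^2\big(1+O(Ln^{-1/2})\big).
\end{equation}
Put $V:=M^2\sum_w\nu_s(I_w^s)^2\asymp M^2\delta\asymp L^{-6}n^{2\beta/q}$. Note that $V\to\infty$ and $V\le n^{1/2}$. If a function of the type is bounded by $A$, its sum over the pairs has variance at most $CA^2(M^2\delta+M^3\delta^2)\le CA^2V$.

It follows that the sums $\Sigma_+$ and $\Sigma_-$ of $|\sigma|$ over the pairs of each sign are both $V(1+o(1))$ in probability. By Lemma \ref{words}(ii) and (iii), with high probability
\[\Psi'\ge\big(\log(k_*+1)-2C_0\big)\Sigma_+-2C_0\Sigma_-\ge V\quad\mbox{on }K.\]
Also, by \eqref{balance}, the mean of $\sum\sigma e_w$ is $O(VLn^{-1/2}\max|e_w|)$, and its standard deviation is $O(V^{1/2}\max|e_w|)$. By \eqref{pilot} and Chebyshev's inequality, with high probability
\[|\Psi(s)|/V\le C\delta^\beta+L^4n^{-\beta}V^{-1/2}\le CL^7n^{-\beta-\beta/q}.\]
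The result follows from \eqref{zest}.
\end{proof}

The three estimators can be combined without knowledge of $s$.

\begin{thm}\label{upper}
There is an estimator $\hat s_n$, depending only on $K$, $\beta$ and the sample, such that
\[\lim_{n\to\infty}\ \sup_{s\in K}\ \sup_{\p\in\Phi_\beta}\P_{s,\p}\big(|\hat s_n-s|>n^{-\rho(s)}\log^9n\big)=0.\]
\end{thm}

\begin{proof}
Let $r_n:=L^8n^{-\max\{1/2,\,\beta(1+1/q)\}}$. If $\beta(1+1/q)\le1/2$, let $s^\circ:=\tilde s_N$. Otherwise, let $s^\circ:=\hat s_{\rm pr}$ for $\beta<1/2$ and $s^\circ:=\hat s_{\rm tr}$ for $\beta\ge1/2$. In each case $|s^\circ-s|\le Cr_n$ with high probability. Take $\hat s_n:=\hat s_{\rm tr}$ if $\Delta^\beta\le r_n$, and $\hat s_n:=s^\circ$ otherwise. By Proposition \ref{triple}, with high probability the error is at most $C\min\{r_n,\Delta^\beta\}\le CL^8n^{-\rho(s)}$.
\end{proof}

\section{The Lower Bound}

In this section $s\in K$ is fixed and $t=t_n\in K$ tends to $s$. The minimax error for testing $s$ against $t_n$ is
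\[\mathcal R_n:=\inf_\psi\Big\{\sup_{\p\in\Phi_\beta}\E_{s,\p}\psi+\sup_{\p\in\Phi_\beta}\E_{t_n,\p}(1-\psi)\Big\},\]
where $\psi$ ranges over the $[0,1]$-valued functions of the sample. Let $v_n$ be the total variation distance between the laws of the signs under $s$ and under $t_n$. The likelihood ratio test based on the signs has error $1-v_n$, whatever $\p$ is. We shall show that, for close enough parameters, no test does asymptotically better.

\begin{thm}\label{lower}
If $|t_n-s|\le n^{-\beta\gamma(s)}\log^{-20}n$, then $\mathcal R_n=1-v_n+o(1)$.
\end{thm}

The proof requires three lemmas and the construction of two priors.

\subsection*{Coupling the digits}

\begin{lema}\label{couple}
Suppose that $|t_n-s|L^3\to0$. There are variables $U_0$ and $U_0'$, with laws $\mu_s$ and $\mu_t$, whose digits of indices $0,\cdots,N+\ell$, taken under $s$ and $t$ respectively, coincide with probability at least $1-v_n-o(1)$. Moreover, $\limsup v_n<1$ if $t_n-s=O(n^{-1/2})$, and $v_n\to0$ if $t_n-s=o(n^{-1/2})$.
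\end{lema}

\begin{proof}
The signs partition $(0,1]$ into intervals, and the words $k_0\cdots k_{N+\ell}$ give a finer partition. Let $J^s\supset\bar J^s$ be the elements containing $U_0$, and let $J^t\supset\bar J^t$ be their counterparts under $t$. Put
\[\Lambda:=\mu_t(J^t)/\mu_s(J^s),\qquad\bar\Lambda:=\mu_t(\bar J^t)/\mu_s(\bar J^s).\]
The total variation distances on the two partitions are $v_n=\E(1-\Lambda)_+$ and $\E(1-\bar\Lambda)_+$.

Since $N\to\infty$, the continuity in Lemma \ref{dens} and the bound on $\partial_sg_w^s$ allow us to replace $\mu_s$ and $\mu_t$ by $\lambda$ in both ratios, up to factors that tend to one in probability. Let $w:=k_0\cdots k_{N-1}$ and let $r\le n$ be the number of final rises. Then
\[\frac{\lambda(J^t)}{\lambda_w(t)}=g_r^t(1)\int_0^1e^{E_w(t,\,xg_r^t(1))}dx,\]
whose logarithmic derivative in $t$ is $O(L)$. With high probability $k_0,\cdots,k_{n+\ell}\le n^2$, and then the logarithmic derivative of $\lambda(\bar J^t)/\lambda_w(t)$ is $O(L^3)$, by Lemma \ref{words}(ii). Hence $\bar\Lambda/\Lambda\to1$ in probability, and the two distances differ by $o(1)$. A maximal coupling on the finer partition proves the first claim.

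By Lemma \ref{words}(ii), the $\chi^2$ divergence of $p_s(\cdot|w)$ from $p_t(\cdot|w)$ is at most
\[C(t-s)^2\sum_k(k+1)^{-1-1/t+C|t-s|}\log^2(k+2)\le C(t-s)^2.\]
For a uniform initial point, the Kullback-Leibler divergence between the laws of the first $n$ digits, and so between the laws of the signs, is therefore at most $Cn(t-s)^2$. It follows that $\log\big(\lambda(J^t)/\lambda(J^s)\big)$ is bounded in probability if $t-s=O(n^{-1/2})$, and tends to zero in probability if $t-s=o(n^{-1/2})$. By Lemma \ref{dens}, the same holds for $\log\Lambda$ under $\mu_s$. This gives both claims on $v_n$.
\end{proof}

\subsection*{Spacings of the orbit}

From now on we assume the hypothesis of Theorem \ref{lower}, and set
\[\delta:=n^{-\gamma(s)}L^{-16},\qquad\eps:=\delta^\beta/L.\]
Then $|t-s|L^2\le\eps$ and $\delta,\eps\ge n^{-2}$. We say that the digit $k$ is in \emph{block} $j$ if $2^j\le k+1<2^{j+1}$. Let $j_*$ be the least integer with $2^{j_*}\ge(nL)^s$. For $0\le j\le j_*$, put
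\[\tau_j:=2^{-j(1+1/s)},\qquad\eta_j:=\delta/\tau_j,\qquad m_j:=nL2^{-j/s},\qquad b_j:=1/(m_jL^4).\]
For $k$ in block $j$, both $(g_k^s)'$ and $(g_k^t)'$ are of order $\tau_j$. So $\eta_j$ is the scale that these branches send to $\delta$, while $Cm_j$ bounds the expected number of excursions that reach the block. Since $1\le2^{j/s}\le CnL$, we have $m_j\ge c$ and
\[\eta_jm_j^{1+1/q}=\delta(nL)^{1+1/q}\big(2^{j/s}\big)^{s-1/q}\le C\delta(nL)^{\gamma(s)}\le CL^{-14}.\]
Therefore
\begin{equation}\label{scales}
m_j(\eta_j/b_j)^q\le CL^{-10},\qquad\eta_j/b_j\le CL^{-5},\qquad b_j\le CL^{-4}.
\end{equation}

Let $S_j:=\{1\le i\le N+1:k_{i-1}+1\ge2^j\}$. For $i\in S_j$, let $d_i\le D_i$ be the distances from $z_i$ to the nearest and second nearest of the other points $z_{i'}$, $i'\in S_j$. Each is replaced by $b_j$ if it is larger or undefined, and we omit $j$ from the notation. Define
\[Q_j:=\sum_{i\in S_j}\min\{1,\eta_j/d_i\}^2\min\{1,\eta_j/D_i\}^{2\beta}.\]

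\begin{lema}\label{design}
Under the parameter $s$, the following hold with high probability.
\begin{itemize}
\item[(i)] The digits $k_0,\cdots,k_n$ are in blocks $j\le j_*$, and $|z_i-z_{i'}|\ge n^{-3}$ for $0\le i<i'\le n$.
\item[(ii)] For all $j\le j_*$ and $i\in S_j$, $z_i\in[b_j,1-b_j]$ and $D_i>\eta_j$.
\item[(iii)] $\sum_{j\le j_*}Q_j^{1/2}\le L^{-3}$.
\end{itemize}
\end{lema}

\begin{proof}
Take $U_0$ uniform. Since $N+1\le n$, we may bound all counts by letting the indices run up to $n$. For every nonempty word $w$, the function $x-g_w^s(x)$ has derivative at least $1/3$. Lemma \ref{words}(i) then gives
\begin{equation}\label{return}
\lambda\{z:|z-F_s^p(z)|\le b\}\le Cb,\quad\mbox{for all }p\ge1\mbox{ and }b>0.
\end{equation}
Hence (i) fails with probability at most $Cn2^{-j_*/s}+C/n=o(1)$. The first part of (ii) fails with probability at most $C\sum_jm_jb_j=O(L^{-3})$.

As is customary for close returns (see, for instance, Zhao (2023)), we treat short time gaps separately. Let $\mathcal G$ be the event that $|z_i-z_{i+p}|>2b_j$ for all $j\le j_*$, $i\in S_j$ and $1\le p\le\ell$. By \eqref{return} and Remark \ref{unif}, $\P(\mathcal G^c)\le C\ell\sum_jm_jb_j=O(1/L)$. We claim that, for $\eta_j\le d\le D\le b_j$,
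\begin{equation}\label{count}
\E\big[\mathbf 1_{\mathcal G}\,\#\{i\in S_j:d_i\le d,\ D_i\le D\}\big]\le Cm_j\,dD/b_j^2.
\end{equation}

Suppose first that $D<b_j$. Each index counted gives three points, one of which is within $d$ and $D$ of the other two. On $\mathcal G$, their indices differ by more than $\ell$. Replace each point by the right endpoint of the interval given by its first $\ell$ digits, which moves it by less than $n^{-20}$. If $i$ is one of the three indices, the digits $k_0,\cdots,k_{i-2}$ determine the replaced points with smaller indices. Given these digits, the probability that $k_{i-1}+1\ge2^j$ and that $z_i$ falls in a given interval of length $2d$ is at most $C2^{-j/s}d$. So each cube of side $d$ has probability at most $C(2^{-j/s}d)^3$. The configurations to be counted are covered by $CD/d^2$ such cubes. Summing over the indices gives $Cm_j^3dD$.

If $d<D=b_j$, the same argument with two points gives $Cm_j^2d$. If $d=b_j$, the bound is $Cm_j$. Since $m_j\le1/b_j$, \eqref{count} holds in all cases.

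Taking $d=D=\eta_j$ in \eqref{count} and using \eqref{scales}, we obtain the second part of (ii). Finally, let $d\le D$ range over the distinct values $\min\{2^r\eta_j,b_j\}$, $r\in\N$. Then
\begin{align*}
\E[\mathbf 1_{\mathcal G}Q_j]&\le Cm_j\sum_{d\le D}\Big(\frac{\eta_j}d\Big)^2\Big(\frac{\eta_j}D\Big)^{2\beta}\frac{dD}{b_j^2}
\le Cm_j\Big(\frac{\eta_j}{b_j}\Big)^2\sum_D\Big(\frac D{\eta_j}\Big)^{1-2\beta}\\
&\le CLm_j(\eta_j/b_j)^q\le CL^{-9}.
\end{align*}
Thus $\E\big[\mathbf 1_{\mathcal G}\sum_jQ_j^{1/2}\big]\le CL^{-7/2}$, and (iii) follows from Markov's inequality.
\end{proof}

\subsection*{The priors}

We construct a random function $\p_0$, to be used under $s$, and a function $\p_1=\p_0\circ\tilde\Gamma$, to be used under $t$. The map $\tilde\Gamma$ imitates the conjugacy down to the scale $\delta$, and the randomness of $\p_0$ hides what is left. Within a block we transport the same perturbation to all the intervals $I_k^s$, so that an excursion through the block reveals only one number.

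Let $\chi$ be a smooth function equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For $j\le j_*$ and $x\in\R$, let $\Xi_j(x):=x+\xi_j(x)$, where
\begin{equation}\label{noise}
\xi_j(x):=\frac{\tau_j^\beta}{L^3}\sum_{D,y}D^\beta\chi\Big(\frac{x-y}D\Big)\big[D\zeta_{j,D,y}+(x-y)\zeta'_{j,D,y}\big].
\end{equation}
The sum is over $D=2^{-r}\ge n^{-3}$ and $y\in D\mathbb Z$ with $[y-2D,y+2D]\subset[b_j/2,1-b_j/2]$. The coefficients $\zeta$, $\zeta'$ are independent standard normal variables. Let $Z$ be one plus the largest of their absolute values. Their number is polynomial in $n$, so $\E Z^2\le CL$ and $\P(Z>L)\to0$. There are $O(L)$ scales, and the supports have bounded overlap at each scale. Hence
\begin{equation}\label{xinorm}
\|\xi_j\|_{C^{1+\beta}}\le C\tau_j^\beta L^{-2}Z,
\end{equation}
where $\|\xi\|_{C^{1+\beta}}$ is the $C^1$ norm of $\xi$ plus the $\beta$-H\"older constant of $\xi'$.

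If $Z\le L$, let $\p_0:=g_k^s\circ\Xi_j\circ(g_k^s)^{-1}$ on $I_k^s$, for $k$ in block $j\le j_*$. On the rest of $I$, and everywhere if $Z>L$, let $\p_0$ be the identity. In the first case,
\[\log\p_0'\big(g_k^s(z)\big)=\log\Xi_j'(z)+B_k\big(s,\Xi_j(z)\big)-B_k(s,z).\]
By \eqref{xinorm}, the supremum and the $\beta$-H\"older constant of the right side are $O(\tau_j^\beta/L)$. So $\log\p_0'$ has H\"older constant $O(1/L)$ on $I_k^s$. It vanishes at the endpoints, so the same bound holds on $I$.

Now let $H:=H_{t,s}$. Divide $I$ into equal intervals with length in $[\eta_j/2,\eta_j]$. Interpolate the values of $H(x)-x$ at consecutive endpoints by a rescaled copy of a fixed smooth step that is flat at both ends, and add $x$. By \eqref{conj}, the resulting function $G_j$ fixes $0$ and $1$ and satisfies
\begin{equation}\label{Gj}
|G_j-H|\le C\eps\eta_j,\qquad|G_j'-1|\le C\eps,\qquad|G_j''|\le C\eps/\eta_j.
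\end{equation}
Let $\Gamma:=g_k^s\circ G_j\circ(g_k^t)^{-1}$ on $I_k^t$, for $k$ in block $j\le j_*$. Extend $\Gamma$ linearly to the remaining interval next to zero, so that it is a homeomorphism of $I$. By Lemma \ref{branch}, its slope on that interval is $1+O(\eps)$, while
\[\log\Gamma'\big(g_k^t(z)\big)=\log G_j'(z)+\Big(\frac1t-\frac1s\Big)\log(k+1)+B_k\big(s,G_j(z)\big)-B_k(t,z).\]
Therefore $|\Gamma'-1|\le C\eps$ and $|\Gamma''|\le C\eps/\delta$, except at the junctions of the pieces. These are much more than $4\delta$ apart. Within distance $2\delta$ of each junction $y$, replace $\Gamma(x)$ by
\[\Gamma(x)-\chi\Big(\frac{x-y}\delta\Big)\big[\Gamma(x)-\Gamma(y)-(x-y)\big].\]
The new function $\tilde\Gamma$ is smooth and obeys the same two bounds. So the $\beta$-H\"older constant of $\tilde\Gamma'$ is $O(\eps\delta^{-\beta})=O(1/L)$. We conclude that $\p_0$ and $\p_1:=\p_0\circ\tilde\Gamma$ always belong to $\Phi_\beta$, for $n$ large.

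The last ingredient is a standard Gaussian computation.

\begin{lema}\label{gauss}
Let $\zeta$ be a standard normal vector, and let $V=u+A\zeta$ and $V'=u'+A'\zeta$ be affine functions of it. Suppose that $V'-V=A\kappa(\zeta)$ for all $\zeta$, for some function $\kappa$. Then the total variation distance between the laws of $V$ and $V'$ is at most $2(\E|\kappa(\zeta)|^2)^{1/2}$.
\end{lema}

\begin{proof}
Replacing $\kappa$ by the solution of least norm, we may assume that $\kappa(\zeta)=b+\Theta\zeta$ is affine. Then $\E|\kappa|^2=|b|^2+\|\Theta\|^2$, in the Hilbert-Schmidt norm, and we may assume that this is at most $1/4$. Since $V'=u+A(\zeta+\kappa(\zeta))$, it is enough to compare the law of $\zeta+\kappa(\zeta)$ with that of $\zeta$. Their Kullback-Leibler divergence is
\[\tfrac12\big(|b|^2+\|\Theta\|^2\big)+\mathrm{tr}\,\Theta-\log\det(\mathrm{Id}+\Theta)\le\tfrac32\E|\kappa|^2,\]
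because $|\mathrm{tr}\,\Theta^r|\le\|\Theta\|^r$ for $r\ge2$. Apply Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We already know that $\mathcal R_n\le1-v_n$. For the converse, it suffices to show that the laws of the sample under $(s,\p_0)$ and $(t,\p_1)$, averaged over the Gaussian coefficients, are within $v_n+o(1)$ in total variation. Take $(U_0,U_0')$ from Lemma \ref{couple}, independent of the coefficients. With probability at least $1-v_n-o(1)$, the digits coincide as in that lemma and the conclusions of Lemma \ref{design} hold. We fix such $(U_0,U_0')$ and show that the two conditional laws are within $o(1)$, uniformly.

Let $z_i':=F_t^i(U_0')$. For $i\le N+1$ we have $|H(z_i')-z_i|\le n^{-20}$. The first $n$ points of the two orbits are of the form $g_k^s(z_i)$ and $g_k^t(z_i')$, with the same pairs $(k,i)$, where $k\le k_{i-1}$ and $1\le i\le N+1$. If $k$ is in block $j$, then $i\in S_j$. By Lemma \ref{design}(ii) and \eqref{conj}, $g_k^t(z_i')$ is at distance at least $c\tau_jb_j>2\delta$ from the junctions. So, when $Z\le L$, the corresponding observations are
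\[g_k^s\big(\Xi_j(z_i)\big)\qquad\mbox{and}\qquad g_k^s\big(\Xi_j(G_j(z_i'))\big).\]
The two samples are thus one and the same function of the arrays
\[V_j:=\big(\Xi_j(z_i)\big)_{i\in S_j}\qquad\mbox{and}\qquad V_j':=\big(\Xi_j(G_j(z_i'))\big)_{i\in S_j},\qquad j\le j_*,\]
respectively. Different values of $j$ are independent. Up to $2\P(Z>L)$, it remains to bound the sum over $j$ of the distances between the laws of $V_j$ and $V_j'$.

Fix $j$, and let $r_i:=G_j(z_i')-z_i$ and $\Delta_i:=\Xi_j(z_i+r_i)-\Xi_j(z_i)$. From \eqref{conj}, \eqref{Gj} and Lemma \ref{design}(i), we get $|r_i|\le C\eps\eta_j$ and $|r_i-r_{i'}|\le C\eps|z_i-z_{i'}|$. Write
\[\Delta_i-\Delta_{i'}=\Xi_j(z_i+r_i)-\Xi_j(z_i+r_{i'})+\int_{z_{i'}}^{z_i}\big[\xi_j'(x+r_{i'})-\xi_j'(x)\big]dx.\]
Since $\tau_j^\beta\eta_j^\beta=\eps L$, \eqref{xinorm} gives, for all values of the coefficients,
\begin{equation}\label{Delta}
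|\Delta_i|\le CZ\eps\eta_j,\qquad|\Delta_i-\Delta_{i'}|\le CZ\eps\min\{\eta_j,|z_i-z_{i'}|\}.
\end{equation}

We now produce the vector $(\Delta_i)$ by shifting the coefficients in \eqref{noise}. Whenever $d_i<D_i/100$, join $z_i$ and its nearest neighbor in a cluster. They are mutual nearest neighbors, so distinct clusters are disjoint. Every remaining point forms a cluster by itself, and has $d_i\ge D_i/100$. Choose a power of two $D$ in $(D_i/20,D_i/10]$ for a cluster of two points, and in $(d_i/20,d_i/10]$ for a single point. Let $y$ be the element of $D\mathbb Z$ nearest to $z_i$.

In both cases $D\asymp D_i>\eta_j$, and the term $(D,y)$ appears in \eqref{noise}. Moreover, $\chi((x-y)/D)$ equals one on the cluster and zero at all other points indexed by $S_j$. By \eqref{Delta}, the values of $\Delta$ on the cluster are interpolated by an affine function $\alpha D+\alpha'(x-y)$ with
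\[|\alpha|+|\alpha'|\le CZ\eps\min\{1,\eta_j/d_i\}.\]
The required shifts of the two coefficients are $\alpha$ and $\alpha'$ divided by $\tau_j^\beta L^{-3}D^\beta$. They are at most
\[CZL^2\min\{1,\eta_j/d_i\}(\eta_j/D_i)^\beta.\]
Different clusters use different coefficients. So Lemma \ref{gauss} applies with $\E|\kappa|^2\le CL^5Q_j$. By Lemma \ref{design}(iii), the sum of the distances is at most $CL^{5/2}\sum_jQ_j^{1/2}\le CL^{-1/2}$, which completes the proof.
\end{proof}

\begin{rmk}
Both priors are supported on diffeomorphisms of $I$ within $O(1/\log n)$ of the identity in the $C^{1+\beta}$ norm. So Theorem \ref{lower} remains true if $\p$ is known to lie in any fixed $C^{1+\beta}$ neighborhood of the identity.
\end{rmk}

\section{Application}

In this section we return to the question in the title. We first record that the rate in Theorem \ref{upper} is optimal up to a logarithmic factor, even locally in $s$.

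\begin{cor}\label{minimax}
Let $s$ be an interior point of $K$ and let $r_n:=n^{-\rho(s)}\log^{-20}n$. Every sequence of estimators $\check s_n$ satisfies
\[\liminf_{n\to\infty}\ \max_{t\in\{s,\,s+r_n\}}\ \sup_{\p\in\Phi_\beta}\P_{t,\p}\big(|\check s_n-t|\ge r_n/2\big)\ge\frac12.\]
For estimators based on the ranks, the same holds for every positive sequence $r_n=o(n^{-1/2})$.
\end{cor}

\begin{proof}
With $t_n=s+r_n$, Theorem \ref{lower} and Lemma \ref{couple} give $\mathcal R_n\to1$. Apply this to the test that selects the parameter closer to $\check s_n$. The errors of a rank test do not depend on $\p$. For such a test we may therefore use Theorem \ref{lower} with an exponent $\beta$ so small that $\beta\gamma(s)<1/2$.
\end{proof}

The ranks thus give exactly the rate $n^{-1/2}$, and the full sample gives a larger exponent precisely when $\beta\gamma(s)>1/2$. The equation $2\beta(1+\beta)/(1+2\beta)=1/2$ reduces to $4\beta^2+2\beta-1=0$, whose positive root $(\sqrt5-1)/4\approx0.309$ is below $1/3$. Hence $\beta\gamma(s)-1/2$ has the sign of $\beta-\beta_*(s)$, where
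\[\beta_*(s):=\begin{cases}(\sqrt5-1)/4,&\mbox{if }0<s\le(\sqrt5-1)/2,\\[.1cm]1/(2+2s),&\mbox{if }(\sqrt5-1)/2\le s<1.\end{cases}\]
Below this value the ranks are optimal for testing in a sharp sense, with no loss even in the constant.

\begin{cor}\label{threshold}
Let $s$ be an interior point of $K$ and let $t_n=s+u/\sqrt n$, with $u\ne0$. The smallest sum of error probabilities of a rank test of $s$ against $t_n$ is $1-v_n+o(1)$, and it stays away from zero. Furthermore,
\begin{itemize}
\item[(i)] if $\beta<\beta_*(s)$, then $\mathcal R_n=1-v_n+o(1)$, so the likelihood ratio test based on the signs is asymptotically minimax among all tests;
\item[(ii)] if $\beta>\beta_*(s)$, then $\mathcal R_n\to0$.
\end{itemize}
\end{cor}

\begin{proof}
If $\beta<\beta_*(s)$, then $\beta\gamma(s)<1/2$ and Theorem \ref{lower} gives (i). The claim on rank tests follows from (i), as their errors do not depend on $\p$, and from Lemma \ref{couple}. If $\beta>\beta_*(s)$, then $\rho$ is bounded below by a constant larger than $1/2$ near $s$. By Theorem \ref{upper}, the test that selects the parameter closer to $\hat s_n$ then has errors tending to zero.
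\end{proof}

\section{Conclusions}

We have determined, up to logarithmic factors, how well the parameter of an MP process can be estimated when the observation function is an unknown element of $\Phi_\beta$, for a known $\beta\in(0,1]$. The exponent is $\rho(s)$ in \eqref{exps}. For $\beta<\beta_*(s)$ the copula is enough: the signs of the increments attain the optimal rate and give asymptotically minimax local tests. For $\beta>\beta_*(s)$ the spacings between observations improve on the ranks by a power of $n$. The neutral fixed point lowers the threshold exactly when $s>(\sqrt5-1)/2$.

We have not tried to optimize the logarithmic factors, and our bounds do not decide whether the ranks are efficient at $\beta=\beta_*(s)$. The optimal rate for observation functions with more than two derivatives also remains to be found.

\subsubsection*{References}
\small
\begin{description}
\item[] Arroyo, D.; Alvarez, G. and Amig\'o, J.M. (2008). ``Estimation of the Control Parameter from Symbolic Sequences: Unimodal Maps with Variable Critical Point''. arXiv:0812.2331.
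\item[] Chen, X.; Wu, W.B. and Yi, Y. (2009). ``Efficient Estimation of Copula-Based Semiparametric Markov Models''. {\slshape Annals of Statistics}, Vol. \textbf{37}, 4214-4253.
\item[] Denker, M.; Kesseb\"ohmer, M.; Lopes, A.O. and Lopes, S.R.C. (2024). ``Parametrized Families of Gibbs Measures and their Statistical Inference''. arXiv:2408.01104.
\item[] Dobriban, E.; Mukherjee, R.; Robins, J.M. and Wang, Z. (2026). ``Improved Variance Estimation in Homoskedastic Nonparametric Random-Design Regression via a Two-Scale Approach''. arXiv:2609.08783.
\item[] Hoff, P.D.; Niu, X. and Wellner, J.A. (2014). ``Information Bounds for Gaussian Copulas''. {\slshape Bernoulli}, Vol. \textbf{20}, 604-622.
\item[] Jordan, T.; Munday, S. and Sahlsten, T. (2016). ``Pointwise Perturbations of Countable Markov Maps''. arXiv:1601.06591.
\item[] Korepanov, A.; Kosloff, Z. and Melbourne, I. (2019). ``Explicit Coupling Argument for Nonuniformly Hyperbolic Transformations''. {\slshape Proceedings of the Royal Society of Edinburgh A}, Vol. \textbf{149}, 101-130. arXiv:1602.03795.
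\item[] Lopes, S.R.C. and Pumi, G. (2011). ``Copulas Related to Manneville-Pomeau Processes''. arXiv:1109.2628.
\item[] O'Hare, T. (2023). ``Finite Data Rigidity for One-Dimensional Expanding Maps''. arXiv:2310.20027.
\item[] Olbermann, B.P.; Lopes, S.R.C. and Lopes, A.O. (2007). ``Parameter Estimation in Manneville-Pomeau Processes''. arXiv:0707.1600.
\item[] Pianigiani, G. (1980). ``First Return Map and Invariant Measures''. {\slshape Israel Journal of Mathematics}, Vol. \textbf{35}, 32-48.
\item[] Segers, J.; van den Akker, R. and Werker, B.J.M. (2014). ``Semiparametric Gaussian Copula Models: Geometry and Efficient Rank-Based Estimation''. {\slshape Annals of Statistics}, Vol. \textbf{42}, 1911-1940.
\item[] Shen, Y.; Gao, C.; Witten, D. and Han, F. (2020). ``Optimal Estimation of Variance in Nonparametric Regression with Random Design''. {\slshape Annals of Statistics}, Vol. \textbf{48}, 3589-3618.
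\item[] Shub, M. and Sullivan, D. (1985). ``Expanding Endomorphisms of the Circle Revisited''. {\slshape Ergodic Theory and Dynamical Systems}, Vol. \textbf{5}, 285-289.
\item[] Thaler, M. (1980). ``Estimates of the Invariant Densities of Endomorphisms with Indifferent Fixed Points''. {\slshape Israel Journal of Mathematics}, Vol. \textbf{37}, 303-314.
\item[] Tsybakov, A.B. (2009). {\slshape Introduction to Nonparametric Estimation}. New York: Springer.
\item[] Zhao, B. (2023). ``Closest Distance between Iterates of Typical Points''. arXiv:2306.01628.
\end{description}
\end{document}
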